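# The Exact Exponent of the Curse of Horizon in Off-Policy Evaluation with Estimated Nuisances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many trajectories are needed to evaluate a policy in a Markov decision process when the marginal density ratios and value functions are available through black-box estimates with errors $\alpha$ and $\beta$. Efficiency bounds suggest that Markov structure removes the curse of horizon. We show that with estimated nuisances it rescales the exponent of the curse, and we compute the new exponent with its sharp constant. Let $K$ be the horizon times the per-step Kullback–Leibler divergence between the evaluation and behavior policies. For long horizons, accuracy $\varepsilon\ll\min(\alpha,\beta)$ requires, and is attained with, $\varepsilon^{-2}e^{(1+o(1))K/N}$ trajectories, where $N=\lfloor\varepsilon/(2\alpha\beta)+3/2\rfloor$. The lower bound holds with a known behavior policy and nearly perfect marginal overlap, and it covers both tilting and modified treatment policies. The estimator based on the efficient influence function does not attain it, and we give a correction that does. For tilting policies we also determine, up to constants, how accurately an unknown behavior policy must be estimated.

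## 1 Introduction

In mobile health and other applications of offline reinforcement learning, a new policy must be assessed from long trajectories recorded under an existing one. The main obstacle to such off-policy evaluation (OPE) is the *curse of horizon* (Liu et al., 2018): importance sampling needs a sample that is exponential in the horizon $H$.

Semiparametric theory offers a way around it. In a Markov model, the efficiency bound involves only marginal density ratios and is polynomial in $H$. Double reinforcement learning attains this bound using estimates of the marginal ratios and value functions (Kallus and Uehara, 2020a, 2022). Kallus and Uehara (2020b) extended the theory to *natural stochastic policies*, which perturb the behavior policy and so have good per-step overlap by construction. The nuisances may be fitted by any method, since only the sizes of their errors enter the assumptions.

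These guarantees are limits in the sample size $n$ at a fixed horizon, and they assume that the product of the nuisance errors is $o(n^{-1/2})$. They leave open the question that motivates them. Given nuisance estimates of a certain quality, how long a horizon, or how large a perturbation, can be handled?

This paper answers that question. Let $\alpha$ and $\beta$ be the errors in the marginal density ratios and the value functions. Let $\kappa$ be the per-step Kullback–Leibler (KL) divergence between the policies, and put $K=H\kappa$. Our main result is that the minimax sample complexity $n^*(\varepsilon)$ satisfies

$$
\log\{\varepsilon^2n^*(\varepsilon)\}\ \sim\ \frac{K}{\lfloor \varepsilon/(2\alpha\beta)+3/2\rfloor}
\tag{1}
$$

in the long-horizon regime of Theorem 4 (see Table 1). A nonasymptotic version, with unspecified constants in the exponent, holds for every horizon. There are three consequences.

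First, the product-of-errors condition is needed to escape the curse. For accuracy $\varepsilon<\alpha\beta$, the exponent is that of ordinary importance sampling, although the efficiency bound is a constant. Second, the influence-function estimator is not minimax optimal, in contrast to its one-step counterpart. Its worst-case bias is about $2H\alpha\beta$, while the optimal error is about $2K\alpha\beta/\log(n\alpha^2\beta^2)$. Third, the same lower bound applies to merely deciding whether a perturbation improves on current practice.

**Table 1.** The exponent of the curse of horizon (Theorem 4).

| Limit of $\varepsilon/(\alpha\beta)$ | in $(0,1)$ | in $(1,3)$ | in $(3,5)$ | $\infty$ |
|---|---|---|---|---|
| $\log\{\varepsilon^2n^*(\varepsilon)\}$, to first order | $K$ | $K/2$ | $K/3$ | $2K\alpha\beta/\varepsilon$ |

Section 2 defines the problem and reviews earlier work. Section 3 gives the lower bound. Section 4 constructs the optimal estimator and derives (1). Section 5 treats the cost of not knowing the behavior policy, and Section 6 concludes. All proofs are in the supplementary material.

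## 2 Setup and Background

### 2.1 Problem Setup and Definitions

We work in a time-varying Markov decision process (TMDP) with horizon $H\ge2$, states $s_t\in[0,1]$, actions $a_t\in\mathcal A$, and rewards $r_t\in[0,1/H]$. The state space is just a large set of labels, and the upper bounds hold for any state space. We observe $n$ independent trajectories from a behavior policy $\pi^b$.

Write $\mathbb E$ for expectation under $\pi^b$, write $\mathbb E_e$ for expectation under the evaluation policy $\pi^e$, and let $\|f\|_e=(\mathbb E_ef^2)^{1/2}$. The estimand is $J=\mathbb E_e\sum_tr_t$. The value functions, instantaneous ratios and marginal ratios are

$$
v_t=\mathbb E_e\Big[\sum_{i\ge t}r_i\,\Big|\,s_t\Big],\qquad
\eta_t=\frac{\pi^e_t(a_t\mid s_t)}{\pi^b_t(a_t\mid s_t)},\qquad
w_t=\frac{p_{\pi^e}(s_t)}{p_{\pi^b}(s_t)} .
$$

Fix $B\ge3$. The letters $c,C$ denote positive constants that depend only on $B$ and may change from line to line. Let $\kappa\in(0,B]$, $K=H\kappa$, $\alpha,\beta\in(0,1]$ and $\xi\ge0$.

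**Assumption 1 (Overlap).** Almost surely, for all $t$,
$$
\mathrm{KL}\{\pi^e_t(\cdot\mid s_t)\,\|\,\pi^b_t(\cdot\mid s_t)\}\le\kappa,\qquad |\log\eta_t|\le B\sqrt\kappa,\qquad w_t\le B .
$$

**Assumption 2 (Nuisance estimates).** We are given functions $\hat w_t(s_t)$, $\hat v_t(s_t)$ and $\hat\eta_t(s_t,a_t)$, with $\hat w_1=1$, $\hat v_{H+1}=0$ and $|\hat v_t|\le2$, such that
$$
\|\hat w_t/w_t-1\|_e\le\alpha,\qquad \|\hat v_t-v_t\|_e\le\beta,\qquad \hat\eta_t=g_t(s_t)\,\eta_t\ \text{ with }\ |\log g_t|\le\xi .
$$

The estimates are treated as fixed, as they are after conditioning on a training fold. When $w_t$ is also bounded below, the first two errors are equivalent to the usual $L_2$ errors under $\pi^b$. Known policies correspond to $\xi=0$.

An *instance* consists of a TMDP, two policies and nuisance estimates. Let $\mathcal P$ be the set of instances satisfying both assumptions.

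Fix a *reference pair* of action distributions $(\nu^b,\nu^e)$ with $\mathrm{KL}(\nu^e\|\nu^b)=\kappa$ and $|\log(d\nu^e/d\nu^b)|\le B\sqrt\kappa$. Let $\mathcal P_0\subset\mathcal P$ consist of the instances whose policies equal this pair at all times and states, with $\hat\eta_t=\eta_t$. Our lower bounds hold on $\mathcal P_0$ for every reference pair, and our upper bounds hold on $\mathcal P$.

**Definition 1 (Sample complexity).** Fix any class between $\mathcal P_0$ and $\mathcal P$. Then $n^*(\varepsilon)$ is the least $n$ for which some estimator $\hat J$, computed from the trajectories and the nuisance estimates, satisfies $\mathbb P(|\hat J-J|>\varepsilon)\le1/4$ throughout the class.

### 2.2 Natural Stochastic Policies

**Definition 2 (Tilting policy).** Given positive functions $u_t$ on $\mathcal A$, set $\pi^e_t(a\mid s)\propto u_t(a)\pi^b_t(a\mid s)$.

This includes the incremental interventions of Kennedy (2019). If $|\log u_t|\le\delta\le1$, the first two conditions of Assumption 1 hold with $\kappa=\delta^2/2$ and $B=3$, whatever $\pi^b$ is.

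Suppose that $\hat\pi^b_t(\cdot\mid s)$ is within total variation distance $\zeta$ of $\pi^b_t(\cdot\mid s)$ for every $s$. Then $\hat\eta_t=u_t/\int u_t\,d\hat\pi^b_t$ differs from $\eta_t$ by a function of the state. It satisfies Assumption 2 with $\xi=7\delta\zeta$, because $e^{2\delta}-1\le7\delta$.

For $\mathcal A=\{\pm1\}$ and $u(a)=e^{\delta a}$, the uniform law and its tilt form a reference pair with $\kappa\in[\delta^2/4,\delta^2/2]$ and $B=3$.

**Definition 3 (Modified treatment policy).** Given maps $\tau_t$, replace the action $a_t$ drawn from $\pi^b_t$ by $\tau_t(s_t,a_t)$.

For example, take a smooth, positive, nonconstant action density on a circle and shift it by a small $\delta$. This gives a reference pair with $\kappa\asymp\delta^2$. For modified treatment policies and pre-specified policies, our upper bounds take $\pi^b$ as known.

### 2.3 Off-Policy Evaluation

Importance sampling needs roughly $e^{\mathrm{KL}}$ draws (Chatterjee and Diaconis, 2018), which here means $e^K$. By contrast, under Assumption 1 the efficiency bounds of Kallus and Uehara (2020a,b) are at most a constant. Uehara et al. (2021) and van der Laan and Kallus (2026) give finite-sample guarantees for estimating the nuisances.

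Our model is the structure-agnostic one of Balakrishnan, Kennedy and Wasserman (2023). They and Jin and Syrgkanis (2025) show that first-order debiasing is rate optimal for a broad range of functionals, including one-step treatment effects. Those results do not describe the dependence on a horizon.

Exponential lower bounds for OPE are known without the Markov property (Kallus and Uehara, 2020a,b). They are also known under value realizability and polynomial concentrability (Jia et al., 2024, building on Foster et al., 2022). The latter bound gives the analyst no estimate of the marginal ratio and does not identify the exponent. Amortila, Jiang and Szepesvári (2023) find optimal misspecification factors for linear value estimation with infinite data.

The closest estimators to ours are those of Yuan et al. (2021), who combine a marginal ratio with a window of instantaneous ratios. They include a doubly robust version and demonstrate the bias–variance trade-off empirically. Hu and Wager (2023) analyze windowed weights under mixing. We take the idea of windows from this work.

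## 3 Minimax Lower Bounds

**Theorem 1 (Lower bound).** For each $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$, depending only on $\theta$ and $B$, with the following property. Suppose that an integer $m\ge1$ satisfies
$$
m\max(\alpha,\beta)\le c_\theta,\qquad K/m\ge C_\theta,\qquad n(m\alpha\beta)^2\le e^{(1-\theta)K/m}.
$$
Then for every estimator there is an instance in $\mathcal P_0$ on which
$$
\mathbb P\big\{|\hat J-J|>(1-\theta)(2m-1)\alpha\beta\big\}\ge2/5 .
$$
Moreover, every rule for choosing between $\pi^e$ and $\pi^b$ loses at least $(1-\theta)(2m-1)\alpha\beta$ in value, with probability at least $2/5$, on some instance in $\mathcal P_0$.

The construction divides the horizon into $m$ rounds. The state contains a sign whose mean is about $\alpha$ and which is worth about $\beta$. It also contains a counter that accumulates the log-likelihood ratio of the actions. The sign is randomized whenever the counter wraps around.

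As a result, the sign survives a round only if the actions in that round look like draws from $\pi^e$. Under $\pi^b$ this has probability at most about $e^{-K/m}$, so the data almost never show what a surviving sign is worth.

A counter would ordinarily destroy marginal overlap. Ours starts at a uniform position on a cycle, so it stays uniform under both policies.

**Remark 1 (Comparison to the efficiency bound).** The hard instances have $w_t=1+O(\alpha)$ and $|\hat v_t-v_t|\le\beta$ at every state. The difficulty therefore arises neither from weak overlap nor from nuisance errors concentrated on rare states.

## 4 Minimax Optimal Estimation

### 4.1 The Estimator

Define a backward residual, a forward residual, and the weight connecting them:
$$
X_i=\hat w_{i-1}\hat\eta_{i-1}-\hat w_i,\qquad
Z_t=\hat\eta_t(r_t+\hat v_{t+1}-\hat v_t),\qquad
\hat\lambda_{i,t}=\prod_{l=i}^{t-1}\hat\eta_l .
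$$

**Algorithm 1.** The inputs are an integer $N\ge1$ and a threshold $M\in[1,\infty]$.

1. Split $\{1,\dots,H\}$ into at most $N$ consecutive blocks $I_j=\{t_j,\dots,t_{j+1}-1\}$, each of length at most $\lceil H/N\rceil$.
2. Return the sample average of
$$
\phi_{N,M}=\hat v_1+\sum_{t=1}^H\hat w_tZ_t+\sum_j\ \sum_{t_j<i\le t<t_{j+1}}X_i\,\hat\lambda_{i,t}\,\mathbf 1\{\hat\lambda_{i,t}\le M\}\,Z_t .
\tag{2}
$$

The first two terms form the score that Kallus and Uehara (2020b) use for tilting policies. The third removes the bias arising inside each block. Its weight is truncated *between two residuals*, which keeps the truncation bias a product of nuisance errors.

**Theorem 2 (Bias and variance).** Suppose $H\xi\le1$ and put $y=K/N$. The following hold on $\mathcal P$.

(a) For $M=\infty$,
$$|\mathbb E\phi_{N,\infty}-J|\le(2N-3)_+\alpha\beta+11H\xi\beta .$$
If also $N\max(\alpha,\beta)\le1$, then $\mathbb E\phi_{N,\infty}^2\le C\exp(Cy+C\sqrt{y\log N})$.

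(b) For $\log M=1+y+B\sqrt{12y\log H}$,
$$
|\mathbb E\phi_{N,M}-J|\le\{(2N-3)_++6/H\}\alpha\beta+22H\xi\beta,\qquad \mathbb E\phi_{N,M}^2\le CH^4M .
$$

With $N=m+1$ blocks, the leading bias is $(2m-1)\alpha\beta$. This is exactly the quantity in Theorem 1.

### 4.2 Sample Complexity

Suppose that $\xi=0$ and $\varepsilon\ge2\min(\alpha,\beta)$. Then averaging either $\hat v_1$ or $\sum_t\hat w_t\eta_tr_t$ succeeds with $C\varepsilon^{-2}$ trajectories. The case of interest is where neither nuisance estimate is accurate enough by itself.

**Theorem 3 (All horizons).** Suppose $\varepsilon\le c\min(\alpha,\beta)$ and $H\xi\beta\le\varepsilon/44$. Put $x=K\min(1,\alpha\beta/\varepsilon)$. Then
$$
c\,\varepsilon^{-2}e^{cx}\ \le\ n^*(\varepsilon)\ \le\ C\varepsilon^{-2}\exp\big\{Cx+C\sqrt{x\log(2+K)}\big\}.
$$

Thus the parametric sample size $O(\varepsilon^{-2})$ requires $x=O(1)$, and it is achieved when $x\log(2+K)=O(1)$. The next result gives the constant in the exponent.

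**Theorem 4 (Exact exponent).** Let $H\to\infty$ with $B$ fixed, allowing all other parameters to vary. Suppose that:

- $\alpha,\beta\to0$, $\ \varepsilon=o\{\min(\alpha,\beta)\}$ and $H\xi\beta=o(\varepsilon)$;
- $\varepsilon/(\alpha\beta)\to\rho\in(0,\infty]$, where $\rho$ is not an odd integer;
- $K/(N_\varepsilon\log H)\to\infty$, where $N_\varepsilon=\lfloor\varepsilon/(2\alpha\beta)+3/2\rfloor$.

Then
$$
\log\{\varepsilon^2n^*(\varepsilon)\}=(1+o(1))\,K/N_\varepsilon ,
$$
and Algorithm 1 attains this exponent.

The odd integers are the points where $N_\varepsilon$ jumps. The last condition says that $e^{K/N_\varepsilon}$ is superpolynomial in $H$.

The result can also be expressed as an error rate, for nuisances that converge polynomially but fail the product condition.

**Corollary 1 (Minimax error).** Let $n\to\infty$ with $\xi=0$, $H=n^{o(1)}$ and $K/\log n\to\infty$. Suppose that $\max(\alpha,\beta)\le n^{-c_0}$ and $n\alpha^2\beta^2\ge n^{c_0}$ for a fixed $c_0>0$. Then
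$$
\inf\{\varepsilon:n^*(\varepsilon)\le n\}=(2+o(1))\,\frac{K\alpha\beta}{\log(n\alpha^2\beta^2)} .
$$

**Remark 2 (Comparison to Kallus and Uehara, 2020a,b).** The uncorrected score is the case $N=H$. For $\xi=0$, its worst-case bias is exactly $(2H-3)\alpha\beta$, however small $\kappa$ is. To see this, let the state be a fair sign $\sigma$ that never changes, and let $r_t=1/(2H)$. Take $\hat w_t=1+(-1)^t\alpha\sigma$ for $t\ge2$ and $\hat v_t=v_t+(-1)^t\beta\sigma$ for $t\le H$. In the setting of Corollary 1, this bias exceeds the minimax error by a factor asymptotic to $\log(n\alpha^2\beta^2)/\kappa$. The loss is largest for small perturbations.

**Remark 3 (Size of the perturbation).** For a tilt of size $\delta$ we have $K\asymp H\delta^2$ in the worst case. In the setting of Corollary 1, accuracy $\varepsilon$ is therefore attainable up to $\delta^2\asymp\varepsilon\log n/(H\alpha\beta)$, and not beyond.

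## 5 Application to Tilting Policies with an Unknown Behavior Policy

For tilting policies, Theorem 3 allows a behavior-policy error $\zeta$ as long as $H\delta\zeta\beta\lesssim\varepsilon$. This condition cannot be weakened.

**Theorem 5 (Cost of the behavior policy).** Let $\mathcal A=\{\pm1\}$ and $u_t(a)=e^{\delta a}$, where $H^{-1/2}\le\delta\le1$. Consider all instances with this tilt, $w_t\le3$, nuisance errors $\alpha$ and $\beta$, and behavior-policy error $\zeta\le\min(1,\alpha/\delta)$. There are absolute constants $c,C$ such that, for $\varepsilon\le c\min(\alpha,\beta)$:

(a) if $\varepsilon\ge CH\delta\zeta\beta$, the bounds of Theorem 3 hold with $K=H\delta^2$;

(b) if $\varepsilon\le cH\delta\zeta\beta$, then $n^*(\varepsilon)=\infty$.

The two products of errors thus behave differently. The effect of $\alpha\beta$ can be removed with exponentially more data, while no amount of data removes the effect of $\zeta\beta$.

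**Remark 4 (Partial double robustness).** The remainder in Kallus and Uehara (2020b) contains the squared error of $\hat\pi^b$. No such term appears here. By (4) below, their score is unbiased whenever $\hat v=v$, for any $\hat\pi^b$. This extends the double robustness that Tang et al. (2020) obtain with a known behavior policy. Moreover, $v_t$ minimizes $\mathbb E[u_t(a_t)\{r_t+v_{t+1}-f(s_t)\}^2]$ over $f$, so it can be fitted without estimating $\pi^b$. The squared term comes from building $\hat v$ out of $\hat\pi^b$ and an estimated $q$-function.

## 6 Conclusions

With black-box nuisances, Markov structure divides the exponent of the curse of horizon by about $\varepsilon/(2\alpha\beta)$. A correction of the influence-function score attains this, and no estimator does better. Further gains require assumptions beyond the nuisance error bounds, such as smoothness or mixing.

Several questions remain open. We do not know whether the term $\sqrt{x\log(2+K)}$ in Theorem 3 is necessary, or whether the uniform bound on the error of $\hat\pi^b$ can be replaced by an $L_2$ bound. For modified treatment policies with an unknown behavior policy, we have only the lower bounds. We have not treated time-homogeneous models.

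---

# Supplementary Material

## A Proofs

### A.1 Warm-up

We first show that part of the state can be concealed in a fully observed TMDP. The random labelling follows Robins and Ritov (1997). Foster et al. (2022) and Jia et al. (2024) use similar devices.

Divide the states of a finite TMDP into *visible* and *hidden* ones. *Masking* a trajectory means replacing every hidden state by a single symbol.

**Lemma 1.** Consider two finite-state instances with the same visible states. Suppose their nuisance estimates are the same functions of the time, the action and the masked state. Suppose also that the laws of $n$ masked trajectories are within total variation distance $1/10$.

Then there are two families of instances on $[0,1]$, inheriting the policies, policy values, overlap bounds and nuisance errors of the respective originals, such that every test between them errs with probability at least $2/5$ on some member. In particular, if the two values of $J$ differ by more than $2\varepsilon$, every estimator has $\mathbb P(|\hat J-J|>\varepsilon)\ge2/5$ on some member.

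*Proof.* Identify the visible states with fixed points of $[0,1]$. For each time $t$, hidden state $z$ and index $i\le R$, draw an independent uniform label $U_{t,z,i}$. When the process enters $z$ at time $t$, draw $i$ uniformly and report $U_{t,z,i}$.

Almost surely the labels are distinct from each other and from the visible points. Each such realization defines a TMDP that inherits $v_t$, $w_t$ and $\eta_t$ from the original. The nuisance estimates do not depend on the labels.

Now average over the labels. Unless two trajectories draw the same index at the same time, the reported labels are independent uniform variables, independent of the masked data. A coincidence has probability at most $(H+1)n^2/R$. For large $R$, the two mixtures are therefore within total variation distance $1/5$. The two average error probabilities of any test then sum to at least $4/5$. ∎

### A.2 Proofs for Section 3

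**Proof of Theorem 1.** We prove the statement with $8\theta$ in place of $\theta$, where $\theta<1/8$. Assume $m\max(\alpha,\beta)\le\theta^2/8$, and take $K/m$ sufficiently large in terms of $\theta$ and $B$.

Write $\eta=d\nu^e/d\nu^b$, and set
$$
k=\lfloor(1-\theta)H/m\rfloor,\qquad L=k\kappa,\qquad \ell=\lceil\theta kL\rceil,\qquad D(a)=\lfloor k\{\log\eta(a)-\kappa\}\rfloor .
$$
Since $\kappa\le B$, we have $L\ge(1-2\theta)K/m$.

**Step 1: one round.** The hidden states are the pairs $(\sigma,z)\in\{\pm1\}\times\{0,\dots,\ell-1\}$. A round lasts $k$ steps and starts with $z$ uniform and independent of everything else. Action $a$ moves $z$ to $z+D(a)$ modulo $\ell$. If $z+D(a)\notin\{0,\dots,\ell-1\}$, the counter *wraps* and $\sigma$ is replaced by an independent fair sign. Otherwise $\sigma$ is unchanged.

Let $V$ be the maximum minus the minimum of the partial sums of $D(a_i)$ over the round, including the empty sum. Given the actions, the probability of no wrap is $F=(1-V/\ell)_+$. Put $F_e=\mathbb E_eF$ and $F_b=\mathbb EF$. We claim that
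$$
F_e\ge1-\theta^2,\qquad F_b\le e^{-(1-\theta)L}\le\theta/4 .
\tag{3}
$$

Let $S_i=\sum_{l\le i}\{\log\eta(a_l)-\kappa\}$. The $i$th partial sum of $D$ lies in $[kS_i-k,\,kS_i]$. Under $\pi^e$, $S_i$ is a martingale with $\mathbb E_eS_k^2\le B^2L$. Doob's inequality gives
$$
1-F_e\le\frac{\mathbb E_eV}{\ell}\le\frac{2+4B\sqrt L}{\theta L}\le\theta^2 .
$$
If $F>0$, then $V<\theta kL$. Hence $S_k>-\theta L$, that is, $\prod_{i\le k}\eta(a_i)>e^{(1-\theta)L}$. This product has mean one under $\pi^b$, so Markov's inequality completes the proof of (3).

**Step 2: the two instances.** Put
$$
\bar\alpha=(1-2\theta)\alpha,\qquad \bar\beta=(1-\theta)\beta,\qquad p=\theta/m,\qquad
\iota=\frac{\bar\alpha(1+F_e)}{1+\bar\alpha F_e},
$$
$$
\gamma_m=\frac{2\bar\beta}{p\theta},\qquad \gamma_j=\gamma_m\{1+(1-p)(1-\iota)F_e\}\quad(j<m).
$$
Then $2\bar\alpha(1-\theta)^2\le\iota\le2\bar\alpha$ and $0<\gamma_j\le4m\beta/\theta^2\le1/2$.

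The instances are indexed by $\omega\in\{\pm1\}$. Each has three visible absorbing states $Y\in\{-1,0,1\}$ and runs up to $m$ consecutive rounds. The first sign has mean $\bar\alpha$. The last transition of round $j$ makes the move of Step 1, producing a sign $\sigma$, and then proceeds as follows.

- With probability $p$, the process is absorbed in $Y\in\{\pm1\}$, drawn with mean $\omega\gamma_j\sigma$.
- Otherwise, if $j<m$, a new round starts. Its sign is $+1$ with probability $\iota$ and $-\sigma$ with probability $1-\iota$.
- Otherwise, if $j=m$, the process is absorbed in $Y=0$.

The reward is $1/(2H)$ for $t\le mk$, and $1/(2H)+\theta Y/\{2(H-mk)\}$ afterwards. It lies in $[0,1/H]$ because $H-mk\ge\theta H$. The return is $(1+\theta Y)/2$.

Take $\hat w_t=1$. Let $\hat v_t=(H-t+1)/(2H)$ on hidden states and $\hat v_t=v_t$ on absorbing states. These functions do not depend on $\omega$.

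**Step 3: marginal ratios.** Let $\mu_j^\bullet$ be the mean sign at the start of round $j$, given that this round is reached, under policy $\bullet\in\{b,e\}$. Then
$$
\mu_1^\bullet=\bar\alpha,\qquad \mu_{j+1}^\bullet=\iota-(1-\iota)F_\bullet\,\mu_j^\bullet .
$$
The choice of $\iota$ gives $\mu_j^e=\bar\alpha$ for all $j$. By induction, $\mu_j^b\in[0,\iota]\subset[0,2\bar\alpha]$.

Round $j$ is reached with the same probability under both policies. Given that it is reached, the state after $i$ moves has density $1+\mu_j^\bullet\sigma h_i^\bullet(z)$ with respect to the uniform law. Here $h_i^\bullet(z)\in[0,1]$ is the conditional probability of no wrap so far, given the current position. Therefore
$$
|1/w_t-1|\le\frac{|\mu_j^bh_i^b-\bar\alpha h_i^e|}{1-\bar\alpha}\le\frac{\bar\alpha\{1+(1-h_i^e)\}}{1-\bar\alpha}.
$$
By (3), the mean of $(1-h_i^e)^2$ is at most $1-F_e\le\theta^2$. Conditionally on the state being hidden, the $\|\cdot\|_e$ norm of $1/w_t-1$ is thus at most $\bar\alpha(1+\theta)/(1-\bar\alpha)\le\alpha$.

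After round $j$, the absorbing state $Y=\pm1$ has probability
$$
\tfrac12\sum_{i\le j}p(1-p)^{i-1}(1+Y\omega\gamma_i\mu_i^\bullet F_\bullet).
$$
Since $|\mu_i^bF_b-\bar\alpha F_e|\le\bar\alpha(1+\theta)$, we again get $|1/w_t-1|\le\alpha$. At $Y=0$ we have $w_t=1$. Hence $\|\hat w_t/w_t-1\|_e\le\alpha$. The same bounds give $|1/w_t-1|\le3\alpha$ at every state, so $w_t\le2$.

**Step 4: values.** Under $\pi^e$, condition on the sign $\sigma$ produced by the last move of round $j$. We claim that $\theta Y/2$ then has mean $\omega(A_j+\bar\beta\sigma)$, where
$$
A_m=0,\qquad A_j=(1-p)(A_{j+1}+F_e\iota\bar\beta).
$$
For $j=m$, this is the definition of $\gamma_m$. For $j<m$, backward induction shows that the mean is $\omega$ times
$$
\tfrac12p\theta\gamma_j\sigma+(1-p)\big[A_{j+1}+F_e\bar\beta\{\iota-(1-\iota)\sigma\}\big]=A_j+\bar\beta\sigma .
$$
Since $0\le A_j\le2m\alpha\bar\beta\le\theta\bar\beta$, every hidden state has $|\hat v_t-v_t|\le(1+\theta)\bar\beta\le\beta$. Both assumptions are now verified.

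The claim also gives $\omega(J-\tfrac12)=A_1+F_e\bar\alpha\bar\beta$, and $A_1\ge(m-1)(1-\theta)F_e\iota\bar\beta$. Hence
$$
\omega(J-\tfrac12)\ge(1-\theta)^4(2m-1)\bar\alpha\bar\beta\ge(1-7\theta)(2m-1)\alpha\beta .
$$
The value $J^b$ of the behavior policy satisfies
$$
0\le\omega(J^b-\tfrac12)\le\sum_j\tfrac12p\theta\gamma_j\mu_j^bF_b\le4m\alpha\beta F_b\le\theta m\alpha\beta .
$$
Thus $\omega(J-J^b)\ge(1-8\theta)(2m-1)\alpha\beta$.

**Step 5: indistinguishability.** A masked trajectory is determined by the actions, the round (if any) of absorption in $\{\pm1\}$, and $Y$. The first two are independent, and their laws do not depend on $\omega$.

Let $F^{(j)}$ be $F$ evaluated on the actions of round $j$. Given the actions and absorption in $\{\pm1\}$ at round $j$, the sign $Y$ has mean $\omega\gamma_j\psi_j$, where
$$
\psi_1=\bar\alpha F^{(1)},\qquad \psi_j=F^{(j)}\{\iota-(1-\iota)\psi_{j-1}\}.
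$$
By induction, $0\le\psi_j\le\iota F^{(j)}$, so $\mathbb E\psi_j^2\le4\alpha^2F_b$.

Two signs with means $\pm x$, where $|x|\le1/2$, have KL divergence $x\log\frac{1+x}{1-x}\le3x^2$. The divergence between the two laws of $n$ masked trajectories is therefore at most
$$
12n\alpha^2F_b\sum_jp\gamma_j^2\le192\,\theta^{-3}\,n(m\alpha\beta)^2e^{-(1-3\theta)K/m}\le192\,\theta^{-3}e^{-5\theta K/m}\le\frac1{50}.
$$
Pinsker's inequality bounds the total variation distance by $1/10$. Lemma 1 and Step 4 now give both assertions. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** Let $\mathcal F_t$ be the history up to and including $s_t$. Put
$$
\Delta_t=\hat w_t/w_t-1,\qquad f_t=\hat v_t-v_t,\qquad d_t=r_t+v_{t+1}-v_t .
$$
Then $\Delta_1=0$, $f_{H+1}=0$, $|f_t|\le3$, $|d_t|\le1$ and $\mathbb E_e[d_t\mid\mathcal F_t]=0$. By the Markov property, for $i\le t$ and any integrable function $\Psi$ of $(s_i,a_i,r_i,\dots,s_{t+1})$,
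$$
\mathbb E[w_i\eta_i\cdots\eta_t\Psi]=\mathbb E_e\Psi .
$$
We refer to this identity as a change of measure.

For $t\in I_j$, let
$$
\Lambda_t=\prod_{i=t_j}^t\eta_i,\qquad G_t=\prod_{i=t_j}^tg_i,\qquad W_t=\hat w_{t_j}G_t\Lambda_t .
$$
Since $H\xi\le1$, we have $e^{-1}\le G_t\le e$. The terms $X_i\hat\lambda_{i,t}=\hat w_{i-1}\hat\lambda_{i-1,t}-\hat w_i\hat\lambda_{i,t}$ telescope in $i$, so
$$
\phi_{N,\infty}=\hat v_1+\sum_tW_t(d_t+f_{t+1}-f_t).
$$

**Part 1: bias without truncation.** Change measure. The $d_t$ terms vanish because $(1+\Delta_{t_j})G_t$ is $\mathcal F_t$-measurable. Using $f_1+\sum_t(f_{t+1}-f_t)=0$, we obtain
$$
\mathbb E\phi_{N,\infty}-J=\sum_j\mathbb E_e\big[\Delta_{t_j}(f_{t_{j+1}}-f_{t_j})\big]
+\sum_j\mathbb E_e\Big[(1+\Delta_{t_j})\sum_{t\in I_j}(G_t-1)(f_{t+1}-f_t)\Big].
\tag{4}
$$
In the first sum, the first block contributes zero, the last at most $\alpha\beta$, and every other block at most $2\alpha\beta$. This gives $(2N-3)_+\alpha\beta$.

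Within a block, the sequence $1,G_{t_j},G_{t_j+1},\dots$ has increments of absolute value at most $e\xi$. Summation by parts therefore bounds the $\|\cdot\|_e$ norm of the inner sum by $2e|I_j|\xi\beta$. Since $\|1+\Delta_{t_j}\|_e\le2$, the second sum in (4) has absolute value at most $4eH\xi\beta\le11H\xi\beta$.

**Part 2: second moment without truncation.** Let $\Lambda_j^*=\max_{t\in I_j}\Lambda_t$. We have $\hat w_t^2/w_t\le2B(1+\Delta_t^2)$. For $t\in I_j$ and any nonnegative function $\Psi$ of $(s_{t_j},\dots,s_{t+1})$, a change of measure thus gives
$$
\mathbb E[W_t^2\Psi]\le C\,\mathbb E_e[(1+\Delta_{t_j}^2)\Lambda_j^*\Psi].
\tag{5}
$$

Fix $p\ge2$. Hoeffding's lemma gives $\mathbb E_e[\eta_t^p\mid\mathcal F_t]\le\exp(p\kappa+p^2B^2\kappa/2)$. Also $\eta_t\le C$ and $(|I_j|-1)\kappa\le y$. Within a block, $\Lambda_t$ is a submartingale under $\pi^e$, so Doob's inequality yields
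$$
\mathbb E_e[(\Lambda_j^*)^p\mid\mathcal F_{t_j}]^{1/p}\le\Gamma:=Ce^{Cpy}.
\tag{6}
$$

Consider the $d_t$ terms first. The quantity $\mathbb E_e[\sum_{t\ge i}d_t^2\mid\mathcal F_i]$ is the conditional variance of the remaining return, so it is at most one. Expanding the square and using $|d_t|\le1$ then gives $\mathbb E_e[(\sum_{t\ge i}d_t^2)^2\mid\mathcal F_i]\le3$.

Under $\pi^b$, the variables $W_td_t$ are martingale differences. By (5), (6) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E\Big(\sum_tW_td_t\Big)^2
&\le C\,\mathbb E_e\Big[\max_j\Lambda_j^*\sum_td_t^2\Big]+C\sum_j\mathbb E_e\Big[\Delta_{t_j}^2\Lambda_j^*\sum_{t\in I_j}d_t^2\Big]\\
&\le C\Gamma(N^{1/p}+N\alpha^2)\le C\Gamma N^{1/p}.
\end{aligned}
$$

Next let $U_j=\sum_{t\in I_j}W_t(f_{t+1}-f_t)$ and $W_t^\circ=W_t/\hat\eta_t$. Summation by parts gives
$$
U_j=W_{t_{j+1}-1}f_{t_{j+1}}-W^\circ_{t_j}f_{t_j}-\sum_{t\in I_j}W_t^\circ(\eta_t-1)f_t-\sum_{t\in I_j}W_t^\circ\eta_t(g_t-1)f_t .
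$$
Note that $|W_t^\circ|\le C|W_t|$. By (5), (6) and Hölder's inequality, both $\mathbb E(W_t^\circ f_t)^2$ and $\mathbb E(W_tf_{t+1})^2$ are at most
$$
A^2:=C\Gamma(\beta^{2-2/p}+\alpha^2)\le C\Gamma N^{-2+2/p}.
$$
The first sum in $U_j$ consists of martingale differences under $\pi^b$, and $|\eta_t-1|\le C\sqrt\kappa$. In the second sum, $|g_t-1|\le2\xi$. Hence
$$
(\mathbb EU_j^2)^{1/2}\le CA\big(1+\sqrt{|I_j|\kappa}+|I_j|\xi\big)\le CA(1+\sqrt y).
$$
Summing over the at most $N$ blocks gives $\mathbb E\phi_{N,\infty}^2\le CN^{2/p}e^{Cpy}$. The choice $p=2+\sqrt{(\log N)/y}$ proves (a).

**Part 3: truncation.** Consider a pair $(i,t)$ appearing in (2). The variable $\sum_{l=i}^{t-1}\log\eta_l$ has at most $H/N$ summands. Under $\pi^e$, each has conditional mean at most $\kappa$ and absolute value at most $B\sqrt\kappa$. The sum differs from $\log\hat\lambda_{i,t}$ by at most one. The Azuma–Hoeffding inequality therefore gives
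$$
\mathbb P_e(\hat\lambda_{i,t}>M\mid\mathcal F_i)\le H^{-6}.
$$

Change measure separately in the two terms of $X_i$, and use $\mathbb E_e[d_t\mid\mathcal F_t]=0$. The part removed by truncation has expectation
$$
\mathbb E_e\Big[\{(1+\Delta_{i-1})g_{i-1}-(1+\Delta_i)\}\;g_i\cdots g_t\;\mathbf 1\{\hat\lambda_{i,t}>M\}\,(f_{t+1}-f_t)\Big].
$$
The first factor is $\mathcal F_i$-measurable and has $\|\cdot\|_e$ norm at most $2\alpha+4\xi$. By Cauchy–Schwarz, the expectation has absolute value at most $2e(2\alpha+4\xi)\beta H^{-3}$. There are at most $H^2/2$ pairs, so truncation changes the bias by at most $6\alpha\beta/H+11\xi\beta$.

Finally, $|Z_t|\le C$ and $\mathbb E\hat w_t^2\le4B$. Also
$$
\mathbb E\big[X_i^2\hat\lambda_{i,t}^2\mathbf 1\{\hat\lambda_{i,t}\le M\}\big]\le M\,\mathbb E[X_i^2\hat\lambda_{i,t}]\le eM\,\mathbb EX_i^2\le CM .
$$
The triangle inequality in (2) gives $\mathbb E\phi_{N,M}^2\le CH^4M$. ∎

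**Proof of Theorem 3.** For the upper bound, take $N=\max\{1,\lfloor\varepsilon/(8\alpha\beta)\rfloor\}$. Then $N\max(\alpha,\beta)\le1$ and $H\xi\le1$, and the bias in Theorem 2(a) is at most $\varepsilon/2$. Moreover, $y=K/N\le16x$ and
$$y\log N=y\log K+y\log(1/y)\le y\log(2+K)+1.$$
Chebyshev's inequality gives the result.

For the lower bound, first let the state be an unchanging sign $\sigma$ with mean $\pm4\varepsilon$, and let $r_t=(1+\sigma)/(2H)$. The true nuisances coincide in the two cases, and $J=1/2\pm2\varepsilon$. The KL divergence per trajectory is at most $48\varepsilon^2$, so $n^*(\varepsilon)\ge c\varepsilon^{-2}$. We may therefore assume that $x$ exceeds a large constant.

We apply Theorem 1 with $\theta=1/2$ and smaller nuisance errors. Put $c_1=\min(1,c_{1/2})/2$ and
$$
m=\Big\lceil\frac{2\varepsilon}{c_1^2\alpha\beta}\Big\rceil,\qquad \alpha'=c_1\alpha,\qquad \beta'=\frac{2\varepsilon}{m\alpha'}\le c_1\beta .
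$$
If $c$ is small, then
$$m\max(\alpha',\beta')\le c_1+\frac{2\varepsilon}{c_1\min(\alpha,\beta)}\le c_{1/2}.$$
Also $K/m\ge cx\ge C_{1/2}$ and $\tfrac12(2m-1)\alpha'\beta'\ge\varepsilon$. Hence $n^*(\varepsilon)>e^{K/(2m)}/(4\varepsilon^2)$. ∎

**Proof of Theorem 4.** Fix a small $\theta>0$. If $\rho<\infty$, then $N_\varepsilon$ is eventually constant and $(2N_\varepsilon-3)_+<\rho<2N_\varepsilon-1$. In that case take $N=m=N_\varepsilon$. If $\rho=\infty$, take $N=\lceil(1-\theta)N_\varepsilon\rceil$ and $m=\lceil N_\varepsilon/(1-\theta)\rceil$.

In both cases $H\xi\to0$, and the bias in Theorem 2(b), divided by $\varepsilon$, has limit superior less than one. Chebyshev's inequality gives
$$
\log\{\varepsilon^2n^*(\varepsilon)\}\le O(1)+4\log H+\log M=(1+o(1))K/N .
$$

For the lower bound, $m\max(\alpha,\beta)\to0$ and $K/m\to\infty$. Eventually $(1-\theta)(2m-1)\alpha\beta\ge\varepsilon$, and $m\alpha\beta=O(\varepsilon)$ because $\rho>0$. Theorem 1 gives
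$$
\log\{\varepsilon^2n^*(\varepsilon)\}\ge(1-\theta)K/m-O(1).
$$
Let $\theta\downarrow0$. ∎

**Proof of Corollary 1.** Put $L_n=\log(n\alpha^2\beta^2)$, so that $L_n\asymp\log n$ and $\log H=o(L_n)$. Fix a small $\theta>0$.

With $N=\lceil(1+\theta)K/L_n\rceil$, Theorem 2(b) gives bias at most $(2+o(1))N\alpha\beta$. The sample average has variance at most $CH^4M/n=o(\alpha^2\beta^2)$.

With $m=\lfloor(1-2\theta)K/L_n\rfloor$, we have $m\to\infty$, $m=n^{o(1)}$ and $(1-\theta)K/m\ge(1+\theta)L_n$. The conditions of Theorem 1 thus hold eventually. Let $\theta\downarrow0$. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 5.** For (a), use the upper bound of Theorem 3 with $\kappa=\delta^2/2$ and $\xi=7\delta\zeta$. Use its lower bound with the binary reference pair of Section 2.2.

For (b), we construct two instances with identical masked laws. In one, the actions influence a rewarded sign. In the other, the sign influences the actions. All states are hidden.

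**Step 1: common structure.** Write $u(a)\propto1+\tau a$, where $\tau=\tanh\delta\in[\delta/2,\delta]$. Let $k=\lceil\beta H/4\rceil\le H/2$ and $m=\lfloor H/(2k)\rfloor$, so that $mk\ge H/4$. For a small absolute constant $c_2$, put
$$
b_0=c_2\min\{\zeta,\ 1/(H\delta),\ \alpha/(k\delta)\}.
$$
Choose $b\in[b_0/2,b_0]$ with $2\pi/b$ an integer. Then $k\tau b\le c_2\alpha$ and $H\tau b\le c_2$. Since $H\delta^2\ge1$, we also have $kb^2\le c_2^2$.

Both instances run $m$ independent cycles. A cycle has $k$ reading steps, by the end of which a sign $\sigma$ has been drawn. These are followed by $k$ paying steps, in which the state is $\sigma$ and the reward is $1/(2H)+\beta\sigma/(8k)\in[0,1/H]$. All other rewards equal $1/(2H)$.

During reading, the state contains an angle $z$ on the grid of spacing $b$ modulo $2\pi$, and action $a$ moves it to $z+ba$. Its initial density with respect to the uniform law on the grid is $1+\tfrac12\cos z$.

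Take $\hat w_t=1$, $\hat v_t=(H-t+1)/(2H)$ and $\hat\pi^b$ uniform. The true behavior policy is uniform unless stated otherwise.

**Step 2: the first instance.** After the $k$th move, draw $\sigma$ with mean $\tfrac12\sin z$. Put $\varphi_b=\cos b$ and $\varphi_e=\cos b+\mathrm i\tau\sin b$. After $l$ moves under policy $\bullet$, the angle has density $1+\tfrac12\mathrm{Re}(e^{-\mathrm iz}\varphi_\bullet^l)$. The sign has mean $\tfrac18\mathrm{Im}\,\varphi_\bullet^k$.

Since $|\varphi_e^l-\varphi_b^l|\le k\tau b$ for $l\le k$, we get $|1/w_t-1|\le k\tau b$ at every state.

The argument of $\varphi_e$ is $\arctan(\tau\tan b)\in[\tau b,2\tau b]$, and $|\varphi_e|^k\ge1-kb^2/2\ge1/2$. Hence
$$
\mathbb E\sigma=0,\qquad k\tau b/32\le\mathbb E_e\sigma\le k\tau b/8 .
$$

**Step 3: the second instance.** Let
$$
h_l(z,\sigma)=\tfrac12\big(1+\tfrac12\sigma\cos^{k-l}(b)\sin z\big).
$$
In the first instance under $\pi^b$, this is the probability of $\sigma$ given the angle after $l$ moves.

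Now draw $\sigma$ at the start of the cycle from $h_0(z,\cdot)$, and keep it in the state. After $l$ moves, let
$$
\pi^b(a\mid z,\sigma)=\frac{h_{l+1}(z+ba,\sigma)}{2h_l(z,\sigma)} .
$$
These probabilities sum to one, and their product along a cycle telescopes. The angles, actions and sign therefore have the same joint behavior law as in the first instance. In particular, the masked laws are identical.

The mean action $\bar a$ at any state satisfies $|\bar a|\le b$, so the behavior-policy error is at most $\zeta$. The instantaneous ratio is $(1+\tau a)/(1+\tau\bar a)$.

During reading, $w_t$ is the conditional mean, given $(z,\sigma)$, of the product of these ratios over the earlier steps of the cycle. Under the common behavior law, $\sigma$ is independent of the earlier actions given $z$. Thus $w_t$ is within a factor $e^{\pm2k\tau b}$ of its value in the first instance.

Because $\sigma$ is drawn before any action of the cycle, $\mathbb E_e\sigma=0$, and $w_t=1$ during paying. For small $c_2$, both instances therefore satisfy $|1/w_t-1|\le\alpha$ and $w_t\le3$.

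**Step 4: values.** In either instance, the current cycle contributes at most $\beta/8$ to $|v_t-\hat v_t|$. Later cycles contribute at most $m\beta k\tau b/64\le\beta/8$. So $|\hat v_t-v_t|\le\beta$.

The two policy values differ by at least
$$
m\cdot\frac\beta8\cdot\frac{k\tau b}{32}\ \ge\ \frac{H\tau b\beta}{1024}\ \ge\ c\min\{H\delta\zeta\beta,\ \beta,\ H\alpha\beta/k\}.
$$
Since $k\le2\max(1,\beta H)$ and $\alpha\ge\delta\zeta$, we have $H\alpha\beta/k\ge\tfrac12\min(\alpha,H\delta\zeta\beta)$. The difference is thus at least $c\min(\alpha,\beta,H\delta\zeta\beta)$. Lemma 1 applies for every $n$, which proves (b). ∎
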